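# A Short Proof of a Corrected Guarantee for Tag Completion by Noisy Matrix Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Feng, Jin and Jain estimate a rank-$r$ matrix of tag probabilities by maximum likelihood with a nuclear norm penalty. Their main theorem bounds the average $\ell_1$ error by $O(\eta)$, where $\eta=rn\theta^2\log(n+m)/N$. We show that this bound is false, for their estimator and for every other one. We then give a short proof of a corrected theorem. If the entries of the estimate are capped at the upper bound assumed for the true matrix, the error is $O(\eta^{1/2})$, and this exponent is optimal. Without the cap, the same argument gives $O(\eta^{1/4})$, which establishes the sample complexity that was originally claimed. The proof consists of a count of walks, a deviation bound on a single ball, and one use of convexity.

**Keywords:** Tag completion, low rank matrix recovery, multinomial likelihood, nuclear norm, minimax lower bound.

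## 1 Introduction

Each of $n$ images carries a few tags from a vocabulary of size $m$, and we wish to estimate the tag distribution of every image from the $N$ tags observed in total. Feng et al. [4] assume that the matrix $P$ of these distributions has rank $r$, and propose a convex program called TCMR. Their Theorem 1 asserts that if $N\ge\Omega(n\log(n+m))$, then with high probability its solution $\hat Q$ satisfies

$$\frac1n|\hat Q-P|_1\le O(\eta),\qquad \eta:=\frac{rn\theta^2\log(n+m)}{N}.\tag{1}$$

The factor $\theta$, defined in Section 3, measures how uneven the entries of $P$ are.

**Statement (1) is false, so it cannot be proved as printed.** Its derivation uses Lemma 1 of [4], which claims that $\sum(P_{j,i}-Q_{j,i})^2/Q_{j,i}\ge|P-Q|_1$. For the single columns $Q=(\frac12,\frac12)^\top$ and $P=(\frac{1+\delta}2,\frac{1-\delta}2)^\top$ with $0<\delta<1$, this reads $\delta^2\ge\delta$. The valid inequality has the *squared* $\ell_1$ error of each column on the right.

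This note does three things.

1. It proves (1) with the square restored, keeping the same $\theta$, logarithm, sample size condition and order of regularization. For this we cap the entries of $\hat Q$ at the upper bound assumed for $P$.
2. For the original program, which has no cap, it proves the bound $O(\eta^{1/4})$. So for bounded $\theta$, $O(rn\log(n+m))$ tags suffice for any fixed accuracy, which is the conclusion drawn in [4]. We do not settle whether $O(\eta^{1/2})$ holds without the cap.
3. It shows that no estimator achieves an exponent larger than $1/2$.

Earlier analyses are discussed in Section 2, and the model is fixed in Section 3. Section 4 contains all the proofs, and Section 5 concludes.

## 2 Related Work

**Low Rank Multinomial Estimation.** The closest results are those of Cao, Zhang and Li [3] for composition matrices and of Zhu et al. [14] for Markov chains. Both bound the Kullback–Leibler and Frobenius errors of a nuclear norm penalized likelihood estimator whose entries are constrained from above and from below. The proof in [14], which also handles dependent data, places the error in a cone, bounds the gradient by a matrix concentration inequality, and proves a separate uniform law for the empirical divergence on that cone. Alquier et al. [1] treat general Lipschitz losses using subdifferentials and peeling. McRae and Davenport [6] give short proofs for estimators of least squares type, where the noise enters linearly. Those proofs do not cover the likelihood.

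The proof below uses a single random event. It needs no gradient bound, subdifferential, cone, restricted strong convexity or peeling, and its only tail bound is Markov's inequality. It also needs no positive lower bound on the entries of the estimate.

**Origin of the Techniques.** The ingredients are known, and our contribution is their combination. Moving the estimate toward the truth and then applying symmetrization and contraction is due to van de Geer [11]. The use of the midpoint for likelihoods also comes from her work; see [8]. Comparing singular values in place of a tangent space decomposition appears in [9,13]. Our count of walks is a version of the pairing argument behind the noncommutative Khintchine inequality [2]. The lower bound uses Assouad's method [10], and bounds of the same kind appear in [3,14].

## 3 Tag Completion by Noisy Matrix Recovery

### 3.1 Model and Estimator

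The columns of $P=(\mathbf p_1,\dots,\mathbf p_n)\in\mathbb R^{m\times n}$ are probability vectors, and $0<\mu_-\le P_{j,i}\le\mu_+\le1$. Image $i$ receives $m_*$ tags drawn from $\mathbf p_i$, and all $N=nm_*$ draws are independent. Repeated tags are counted with multiplicity, as the analysis in [4] requires.

We index the draws by $a=1,\dots,N$. Draw $a$ belongs to the fixed image $i_a$ and shows the random tag $j_a$. For a matrix $Q$ we abbreviate $Q_a=Q_{j_a,i_a}$. We write $|Q|_1$, $|Q|_F$, $|Q|_{tr}$ and $|Q|_*$ for the entrywise $\ell_1$, Frobenius, nuclear and spectral norms, and $\sigma_1(Q)\ge\sigma_2(Q)\ge\cdots$ for the singular values.

For a cap $b\in[\mu_+,1]$, let $\Delta_b$ be the set of matrices in $[0,b]^{m\times n}$ whose columns sum to one. The estimator $\hat Q=(\hat{\mathbf q}_1,\dots,\hat{\mathbf q}_n)$ solves

$$\min_{Q\in\Delta_b}\ \mathcal L(Q):=-\frac1{m_*}\sum_{a=1}^N\log Q_a+\varepsilon|Q|_{tr}.\tag{2}$$

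The case $b=1$ is program (1) of [4], with the domain closed so that a minimizer exists. We use optimality only through $\mathcal L(\hat Q)\le\mathcal L(P)$, so minimizers over the open domain are covered too.

For a confidence parameter $t>0$, set

$$\rho=\max(1,|P\mathbf 1|_\infty),\qquad \theta^2=\frac{\mu_+\rho}{n\mu_-^2},\qquad k=\lceil t+\log n\rceil,\qquad \gamma=\frac{\sqrt{k(m_*\rho+k)}}{m_*\mu_-}.$$

The derivation in [4] assumes $|P\mathbf 1|_\infty\ge1$, which is automatic when $n\ge m$. Under that assumption our $\theta$ equals theirs, and $\theta\le\mu_+/\mu_-$.

### 3.2 Classical Inequalities

We use four textbook facts. Here $\xi_1,\dots,\xi_N$ are independent uniform signs, independent of everything else, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for $q\ge1$.

- **Symmetrization** [12, Lemma 2.3.6]. If $f_1,\dots,f_N$ are independent bounded random functions on a set $T$, defined on a finite probability space, then
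$$\Big\|\sup_{x\in T}\Big|\sum_a\big(f_a(x)-\mathbb Ef_a(x)\big)\Big|\Big\|_q\le2\,\Big\|\sup_{x\in T}\Big|\sum_a\xi_af_a(x)\Big|\Big\|_q.$$
- **Contraction** [5, Theorem 4.12]. If $T\subset\mathbb R^N$ is bounded and each $\varphi_a:\mathbb R\to\mathbb R$ is $L$-Lipschitz with $\varphi_a(0)=0$, then
$$\Big\|\sup_{x\in T}\Big|\sum_a\xi_a\varphi_a(x_a)\Big|\Big\|_q\le2L\,\Big\|\sup_{x\in T}\Big|\sum_a\xi_ax_a\Big|\Big\|_q.$$
- **Mirsky's inequality** [7]. For matrices of equal size, $|A-B|_{tr}\ge\sum_l|\sigma_l(A)-\sigma_l(B)|$.
- **Pinsker's inequality** [10, Lemma 2.5]. For probability vectors, $\mathrm{KL}(\mathbf p\|\mathbf q):=\sum_jp_j\log(p_j/q_j)\ge\frac12|\mathbf p-\mathbf q|_1^2$.

## 4 Corrected Theoretical Guarantee of TCMR

**Theorem 1.** *Fix constants $c,\kappa>0$. Let $P$ have rank $r$ and assume $N\ge cn\log(n+m)$. Take $t=\kappa\log(n+m)$ and $\varepsilon=32\gamma$, and let $\hat Q$ solve (2). Each of the following bounds holds with probability at least $1-(n+m)^{-\kappa}$, with implied constants depending only on $c$ and $\kappa$.*

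*(a) If $b=\mu_+$, then*
$$\Big(\frac1n|\hat Q-P|_1\Big)^2\le\frac1n\sum_{i=1}^n|\hat{\mathbf q}_i-\mathbf p_i|_1^2\le O\Big(\frac{rn\theta^2\log(n+m)}{N}\Big)=O(\eta).$$
*For a general cap $b$, the bound is $O(\eta\,b/\mu_+)$.*

*(b) For any $b$, including the uncapped case $b=1$, we have $\frac1n|\hat Q-P|_1\le O(\eta^{1/4})$.*

The probabilistic work is done by two lemmas. The first concerns the matrix of signed observations $Z=\sum_a\xi_a\mathbf e_{j_a}\mathbf e_{i_a}^\top\in\mathbb R^{m\times n}$, where the $\mathbf e$'s are standard basis vectors.

**Lemma 1.** $\mathbb E|Z|_*^{2k}\le n\,k^k(m_*\rho+k)^k$.

*Proof.* Regard draw $a$ as an edge joining image $i_a$ to tag $j_a$ in a bipartite multigraph. An image has degree $m_*$, and tag $j$ has expected degree $m_*(P\mathbf 1)_j$. Both are at most $m_*\rho$.

Expand the trace in $|Z|_*^{2k}\le\operatorname{tr}(Z^\top Z)^k$ and average over the signs. The result is the number of closed walks of length $2k$ that start at an image and use every edge an even number of times. The steps of such a walk can be paired so that paired steps use the same edge. There are $n$ starting points and $1\cdot3\cdots(2k-1)\le k^k$ pairings.

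Fix a starting point and a pairing. Let $W_l$ be the expected number of walks of length $l$ from that point that respect the pairing so far, so that $W_0=1$.

If step $l+1$ is the later step of its pair, its edge is prescribed, and $W_{l+1}\le W_l$.

If it is the earlier step, condition on the presence of a given such walk of length $l$. This walk has used fewer than $k$ distinct edges. By independence, the other edges keep their original distribution, so on average at most $m_*\rho$ of them meet its endpoint. Hence $W_{l+1}\le(m_*\rho+k)W_l$.

Each case occurs $k$ times, so $W_{2k}\le(m_*\rho+k)^k$. ∎

The second lemma compares the log-likelihood ratio with its mean. For $Q\in\Delta_1$ with positive entries, put

$$\hat K(Q)=\frac1{m_*}\sum_a\log\frac{P_a}{Q_a},\qquad K(Q)=\mathbb E\hat K(Q)=\sum_{i=1}^n\mathrm{KL}(\mathbf p_i\|\mathbf q_i).$$

**Lemma 2.** *Fix $R>0$ and let $B_R=\{Q\in\Delta_1: Q\ge P/2\text{ entrywise},\ |Q-P|_{tr}\le R\}$. With probability at least $1-e^{-t}$,*
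$$S:=\sup_{Q\in B_R}|\hat K(Q)-K(Q)|\le16\gamma R.$$

*Proof.* On $B_R$ we have $\log(Q_a/P_a)=\varphi_a(Q_a-P_a)$, where $\varphi_a(x)=\log\max(1+x/P_a,\frac12)$. This function vanishes at $0$ and is $(2/\mu_-)$-Lipschitz. Apply symmetrization, and then contraction conditionally on the draws. Since $\sum_a\xi_a(Q_a-P_a)=\langle Z,Q-P\rangle$, we obtain

$$\|S\|_{2k}\le\frac8{m_*\mu_-}\Big\|\sup_{Q\in B_R}|\langle Z,Q-P\rangle|\Big\|_{2k}\le\frac{8R}{m_*\mu_-}\big\||Z|_*\big\|_{2k}\le8\gamma R\,n^{1/(2k)}.$$

The last two steps use the duality of the nuclear and spectral norms and Lemma 1. By Markov's inequality, $\Pr(S>16\gamma R)\le n4^{-k}\le e^{-t}$. ∎

Convexity turns this local estimate into an error bound. We state it for a matrix $P$ of any rank, so that both parts of Theorem 1 follow at once.

**Theorem 2.** *Fix $b\in[\mu_+,1]$, $\varepsilon\ge32\gamma$ and an integer $0\le s\le\min(m,n)$, and let $\tau_s=\sum_{l>s}\sigma_l(P)$. With probability at least $1-e^{-t}$, every $\hat Q\in\Delta_b$ with $\mathcal L(\hat Q)\le\mathcal L(P)$ satisfies*
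$$\sum_{i=1}^n|\hat{\mathbf q}_i-\mathbf p_i|_1^2\le60\,(\varepsilon\tau_s+\varepsilon^2sb).$$

*Proof.* Set $R=5(\tau_s+\varepsilon sb)>0$ and work on the event of Lemma 2, where $S\le\varepsilon R/2$. Let $\lambda$ be the largest number in $(0,\frac12]$ for which $H=\lambda(\hat Q-P)$ satisfies $|H|_{tr}\le R$, and put $Q=P+H$. Then $Q\in B_R\cap\Delta_b$.

By convexity, $\mathcal L(Q)\le\mathcal L(P)$, that is, $\hat K(Q)\le\varepsilon(|P|_{tr}-|Q|_{tr})$. Therefore

$$K(Q)\le\frac{\varepsilon R}2+\varepsilon\big(|P|_{tr}-|Q|_{tr}\big).\tag{3}$$

The second derivative of $x\log x$ is at least $1/b$ on $(0,b]$. So Taylor's theorem gives $x\log(x/y)\ge x-y+(x-y)^2/(2b)$ for $x,y\in(0,b]$. When we sum over the entries of $P$ and $Q$, the linear terms cancel, leaving

$$K(Q)\ge\frac{|H|_F^2}{2b}.\tag{4}$$

Mirsky's inequality for $P$ and $-H$, together with $\sum_{l\le s}\sigma_l(H)\le\sqrt s\,|H|_F$, gives

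$$\begin{aligned}|Q|_{tr}&\ge\sum_{l\le s}\big(\sigma_l(P)-\sigma_l(H)\big)+\sum_{l>s}\big(\sigma_l(H)-\sigma_l(P)\big)\\&\ge|P|_{tr}-2\tau_s+|H|_{tr}-2\sqrt s\,|H|_F.\end{aligned}\tag{5}$$

Substitute (4) and (5) into (3), divide by $\varepsilon$, and maximize the quadratic in $|H|_F$:

$$|H|_{tr}\le\frac R2+2\tau_s+2\sqrt s\,|H|_F-\frac{|H|_F^2}{2\varepsilon b}\le\frac R2+2\tau_s+2\varepsilon sb=\frac{9R}{10}.$$

Since $|H|_{tr}<R$, the maximality of $\lambda$ forces $\lambda=\frac12$. Pinsker's inequality, (3) and the triangle inequality now yield

$$\frac18\sum_i|\hat{\mathbf q}_i-\mathbf p_i|_1^2\le K(Q)\le\frac{\varepsilon R}2+\varepsilon|H|_{tr}\le\frac32\,\varepsilon R.$$

This is the stated bound. ∎

*Proof of Theorem 1.* The assumptions give $k=O(\log(n+m))$ and $k=O(m_*)=O(m_*\rho)$. Hence

$$\frac{\varepsilon^2r\mu_+}{n}=O\Big(\frac{r\mu_+\rho\log(n+m)}{n\mu_-^2m_*}\Big)=O(\eta).\tag{6}$$

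The first inequality in (a) is Cauchy–Schwarz. For the second, apply Theorem 2 with $s=r$, so that $\tau_s=0$, and use (6).

For (b), apply Theorem 2 with $s=0$. Since $\tau_0=|P|_{tr}\le\sqrt r\,|P|_F\le\sqrt{rn\mu_+}$, we get

$$\Big(\frac1n|\hat Q-P|_1\Big)^2\le60\,\varepsilon\sqrt{r\mu_+/n}=O(\eta^{1/2}).\qquad∎$$

### 4.1 Impact of the Missing Square on Recovery Error

It remains to show that no other proof, and no other estimator, can give (1).

**Theorem 3.** *Let $1\le s\le m_*$, let $m$ be a multiple of $2s$, and let $n\ge m$ be even. For every estimator $\hat Q$ there is a probability matrix $P$ of rank at most $s+1$, with entries in $[\frac3{4m},\frac5{4m}]$ and all row sums equal to $n/m$, such that*
$$\Pr\Big(\frac1n|\hat Q-P|_1\ge\frac1{32}\sqrt{\frac s{m_*}}\Big)\ge\frac17.$$

*Proof.* Split the tags into $s$ groups of equal size. Let $\mathbf v_l$ equal $+1$ on one half of group $l$, $-1$ on the other half, and $0$ elsewhere. Draw independent uniform signs $\omega_{i,l}$ for $i\le n/2$ and $l\le s$, and set $\omega_{i+n/2,l}=-\omega_{i,l}$. Define

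$$\mathbf p_i=\frac1m\Big(\mathbf 1+\delta\sum_{l=1}^s\omega_{i,l}\mathbf v_l\Big),\qquad\delta=\frac14\sqrt{\frac s{m_*}}\le\frac14.$$

Every such $P$ has the required rank, entries and row sums.

Flipping one sign together with its partner affects $2m_*$ draws. The divergence between the two distributions of the data is

$$2m_*\cdot\frac\delta s\log\frac{1+\delta}{1-\delta}\le\frac{4m_*\delta^2}{s(1-\delta)}\le\frac13.$$

By Pinsker's inequality, their total variation distance is below $\frac12$. So any guess of $\omega_{i,l}$ from the data is wrong with probability at least $\frac14$, even when the signs outside this pair are known.

Guess $\omega_{i,l}$ by the sign of $\mathbf v_l^\top\hat{\mathbf q}_i$, breaking ties arbitrarily, and let $F$ be the fraction of the $ns$ guesses that are wrong. Since $\mathbf v_l^\top\mathbf p_i=\omega_{i,l}\delta/s$, a wrong guess forces an $\ell_1$ error of at least $\delta/s$ on group $l$ of column $i$. Thus $\frac1n|\hat Q-P|_1\ge\delta F$.

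Finally, $F\le1$ and $\mathbb EF\ge\frac14$ imply $\Pr(F\ge\frac18)\ge\frac17$. This holds on average over $\omega$, and hence for some fixed $\omega$. ∎

To refute (1), take $s=1$, $n=m$ even and $m_*=\lceil\log^3n\rceil$. For large $n$ all assumptions of [4] hold, with $r=2$, $|P\mathbf 1|_\infty=1$ and $\theta^2=20/9$. Statement (1) promises an error of $O(\log^{-2}n)$ with high probability. By Theorem 3, the error is $\Omega(\log^{-3/2}n)$ with probability at least $1/7$.

Tuning $\varepsilon$ to $P$ does not help. For $s=1$, the matrices in the construction differ only by a permutation of the images, and program (2) treats the images symmetrically.

Taking $m_*=n$ instead rules out $O(\eta^\alpha)$ for every $\alpha>1/2$. For general $s$, Theorem 3 shows that Theorem 1(a) has the optimal dependence on $r$, $n$ and $N$ for bounded $\theta$, up to the logarithm.

## 5 Conclusions

The guarantee stated in [4] is false because a square is missing. With the square restored and the entries capped at $\mu_+$, it holds with the original right-hand side and follows from one deviation bound and convexity. The same proof shows that the uncapped program has the claimed sample complexity. We leave open whether the uncapped program also attains the rate $O(\eta^{1/2})$.
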